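# A Short Proof of Identification and Consistent Estimation Under No Self-Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

When data is missing not at random, the observed records determine the underlying distribution only if the missingness mechanism is restricted. Shpitser [13] proposed one such restriction, that no variable directly affects its own missingness. His main result is that the full data law is then identified, and that its functionals can be estimated consistently by inverse probability weighting.

Existing nonparametric proofs of identification expand the model into interaction terms of every order and recover the terms in turn. We replace this with a short induction on the number of variables. Where the last variable is observed it becomes a covariate, and where it is missing it cancels. The proof uses no expansion, and allows an arbitrary full data law.

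We then prove consistency. The pseudo-likelihood fit of [13] needs a uniqueness condition that is not stated there, and we show by example that it can fail otherwise. Our induction also yields a moment fit that does not need this condition.

## 1 Introduction

Entries in a data set often go missing for reasons that involve other missing entries, and in no fixed order. The no self-censoring model of Shpitser [13], introduced independently by Sadinle and Reiter [11], accommodates both features. The main result of [13] (Lemmas 2 and 3, Corollary 1, and Section 5 there) has three parts:

1. The full data law is identified.
2. The log conditional pseudo-likelihood (LCPL) is maximized in the limit at the true parameter of the mechanism, and its maximizer is consistent.
3. The resulting inverse probability weighting (IPW) estimators are consistent.

We prove all three, supplying a missing hypothesis for the consistency claim in the second. The simplification is in the first part, where the difficulty lies. We take two laws that fit the same observed data and show, one variable at a time, that their likelihood ratio is 1. This uses only the definition of conditional expectation. For estimation we also use two textbook limit theorems, stated in Section 5.

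Section 2 recalls the graphical model, and Section 3 gives notation and reviews earlier proofs. Identification is proved in Section 4 and consistency in Section 5. Section 6 explains the hypotheses through examples. Section 7 uses the same induction to construct the identified law, and Section 8 concludes.

## 2 The Chain Graph Model

Let $L=(L_1,\dots,L_k)$ be the variables of interest, and let $R_i$ be 1 if $L_i$ is observed and 0 otherwise. A negative subscript deletes coordinates. In the chain graph of [13], the indicators form an undirected clique and the parents of $R_i$ are $L_{-i}$. The associated model [5] leaves the law of $L$ free and requires

$$p(r\mid l)=\frac1{Z(l)}\prod_{A\subseteq\{1,\dots,k\}}\phi_A(r_A,l_{-A}).\tag{1}$$

We take the potentials to be positive, as they are in the log-linear parameterization of [13].

We need just one feature of (1): the ratio of its values at $r_i=0$ and $r_i=1$ does not depend on $l_i$. Indeed, $Z$ and the factors with $i\notin A$ cancel, and the remaining factors do not contain $l_i$.

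## 3 Notation, and Prior Work on Identification

Each $L_i$ takes values in an arbitrary measurable space, and all functions are measurable. For a pattern $r\in\{0,1\}^k$, put $L_r=(L_i:r_i=1)$. The observed record is $O=(R,L_R)$, and $\mathbf 1$ is the complete pattern. We write a joint law as $P(dl,r)=\nu(dl)\,\pi(r\mid l)$, where $\nu$ is the *full data law* and $\pi$ is the *mechanism*.

The argument in [13] applies the relative entropy inequality to a version of Besag's pseudo-likelihood [2]. It shows that the truth is a maximizer, but not that it is the only one.

The closest earlier proofs follow two routes. Sadinle and Reiter [11] write the log density as a sum of interaction terms, one for each pattern, and solve for these by a recursion of integrals. Uniqueness on this route rests on a representation of Hammersley–Clifford type [1, 5]. Malinsky, Shpitser and Tchetgen Tchetgen [6] start from Chen's odds ratio factorization [3] and regroup it into interactions of increasing order. They use the symmetry of each interaction to show that it is free of the variables whose indicators it involves, and conclude that it is a function of the observed law. They also note a variant based on (1). Nabi, Bhattacharya and Shpitser [7] use the odds ratio method for graphical submodels.

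Both routes require an expansion, an account of the variables in each term, and the recovery of each term. Our proof omits these steps. Unrolling our induction would produce the familiar interactions, but we never have to define them or establish their properties. The idea of treating variables one at a time appears in Robins [9] and Sadinle and Reiter [12], for different models whose assumptions depend on an ordering.

## 4 Identification in the No Self-Censoring Model

The induction needs an extra variable $X$ that is always observed. In the applications below, $X$ is constant.

Call a positive function $h(x,l,r)$ *non-self-censoring* (NSC) if, for every $i$,

$$\frac{h|_{r_i=0}}{h|_{r_i=1}}\quad\text{does not depend on } l_i.\tag{2}$$

Products and quotients of NSC functions are NSC, as is every positive function free of $r$. The *no self-censoring model* consists of all laws with an arbitrary $\nu$ and an NSC mechanism $\pi$. By Section 2, it includes every law satisfying (1).

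We use the following form of positivity. For all patterns $r\le s$ (coordinatewise) and all measurable sets $A$,

$$P\big((X,L)\in A,\ R=s\big)=0\ \Longrightarrow\ P\big((X,L)\in A,\ R=r\big)=0.\tag{3}$$

This holds whenever the mechanism is positive. It still holds for the remaining indicators if we condition on a value of $R_k$, and if we then discard $L_k$, since these operations only restrict the patterns and sets considered.

**Lemma 1** *Let the law of $(X,L,R)$ satisfy (3). If $h$ is NSC and $E[h(X,L,R)\mid X,O]=1$ almost surely, then $h(X,L,R)=1$ almost surely.*

*Proof:* We use induction on $k$. If $k=0$, then $h$ is a function of $X$, so it equals its conditional expectation.

For $k\ge1$, let $h_0$ and $h_1$ denote $h$ with $r_k$ set to 0 and 1. Both are NSC in the first $k-1$ variables. Since $R_k$ is observed, the hypothesis $E[h\mid X,O]=1$ persists when we condition on a value of $R_k$ of positive probability.

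*Given $R_k=1$,* the variable $L_k$ is always observed, so we make it part of $X$. By induction, $h_1=1$ almost surely on $\{R_k=1\}$. By (3), $h_1=1$ almost surely on $\{R_k=0\}$ as well.

*Given $R_k=0$,* we therefore have $h=h_0/h_1$ almost surely. This NSC function does not involve $L_k$, by (2), and neither does $O$. So we discard $L_k$, and induction gives $h=1$ almost surely on $\{R_k=0\}$. □

**Theorem 1** *Two laws in the no self-censoring model that induce the same law of $O$ are equal. In particular, the full data law is identified.*

*Proof:* Let the laws be $P=\nu\pi$ and $P'=\nu'\pi'$. Agreement on complete cases means that $\pi'(\mathbf 1\mid l)\,\nu'(dl)=\pi(\mathbf 1\mid l)\,\nu(dl)$. Hence $P'$ has density

$$h(l,r)=\frac{\pi'(r\mid l)}{\pi(r\mid l)}\cdot\frac{\pi(\mathbf 1\mid l)}{\pi'(\mathbf 1\mid l)}\tag{4}$$

with respect to $P$, and this function is NSC. Equality of the two laws of $O$ says that $E_P[h\mid O]=1$. By Lemma 1, $h=1$ almost surely. □

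This completes the proof of identification. The same proof covers two other formulations of the model.

*Conditional independence.* Suppose the laws have positive densities with respect to a product of $\sigma$-finite measures, and satisfy $R_i\perp\!\!\!\perp L_i\mid R_{-i},L_{-i}$ for all $i$. Then each ratio (2) of the mechanism agrees almost everywhere with a function free of $l_i$. Read NSC in this sense throughout. When discarding $L_k$, replace $h_0/h_1$ by its section at a fixed $l_k$. By Fubini's theorem, almost every section agrees with $h_0/h_1$ almost everywhere and is NSC in the same sense.

*Impossible patterns.* Suppose $\pi(r\mid l)=1\{r\in\mathcal R\}\,g(l,r)$, where $g$ is NSC and the set $\mathcal R$ is closed under changing a 0 to a 1. Then (3) holds, and the law of $O$ determines $\mathcal R$. Use $g,g'$ in place of $\pi,\pi'$ in (4).

## 5 Estimation

Let $\{\pi_\alpha:\alpha\in\Theta\}$ be a family of NSC mechanisms, continuous in $\alpha$, with $\Theta\subset\mathbb R^d$ compact. We observe $n$ independent copies of $O$ drawn under $P=\nu\pi_{\alpha_0}$, where $\alpha_0\in\Theta$ and $\nu$ is arbitrary. Write $\mathbb P_n$ for the sample average. A family $f_\alpha(O)$ is *dominated* if $E\sup_\alpha|f_\alpha|<\infty$. We use two standard facts [8, Lemma 2.4 and Theorem 2.1].

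**(U)** If $f_\alpha$ is dominated and continuous in $\alpha$ on a compact set, then $Ef_\alpha$ is continuous and $\sup_\alpha|\mathbb P_nf_\alpha-Ef_\alpha|\to0$ in probability.

**(M)** Suppose random functions on a compact set converge uniformly in probability to a continuous function with a unique maximizer. Then their maximizers converge to it in probability.

The LCPL of [13] fits the conditional law of $R_i$ on the rows where $L_{-i}$ is observed. These are the rows with $R_{-i}=\mathbf 1$, so the LCPL equals $n\mathbb P_n\ell_\alpha$, where

$$\ell_\alpha=\sum_{i=1}^k1\{R_{-i}=\mathbf 1\}\log q_{i,\alpha}(R_i),\qquad q_{i,\alpha}(t)=\pi_\alpha(R_i=t\mid R_{-i}=\mathbf 1,L).$$

By (2), $q_{i,\alpha}$ does not involve $L_i$, so $\ell_\alpha$ is a function of $O$. The next lemma follows the relative entropy argument of [13], with the case of equality made explicit.

**Lemma 2** *Let $\ell_\alpha$ be dominated. Then $\alpha_0$ maximizes $E\ell_\alpha$, and the maximizers are exactly the $\alpha$ for which $q_{i,\alpha}=q_{i,\alpha_0}$ almost surely for all $i$. If $\alpha_0$ is the only such value, every maximizer of the LCPL is weakly consistent.*

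*Proof:* Conditioning the $i$th summand on $(L,R_{-i})$ gives

$$E\ell_{\alpha_0}-E\ell_\alpha=\sum_iE\big[P(R_{-i}=\mathbf 1\mid L)\ \mathrm{KL}(q_{i,\alpha_0}\,\|\,q_{i,\alpha})\big].$$

The probabilities are positive. Each relative entropy is nonnegative, and vanishes exactly when its arguments agree. Consistency follows from (U) and (M). □

If another $\alpha$ has the same conditionals as $\alpha_0$, the LCPL cannot distinguish the two at any sample size. Section 6 shows that this can happen even when $\pi_\alpha\ne\pi_{\alpha_0}$. To cover those families too, we reweight the complete cases and require them to reproduce the observed law. Moment equations of this kind are standard for nonignorable missingness [10]. Lemma 1 shows that here they have only one solution.

Suppose the state spaces are countably generated, as Euclidean and countable spaces are. List a countable algebra of sets $B_1,B_2,\dots$ generating the $\sigma$-field of observed records, with repetitions if needed. Define

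$$w_\alpha=\frac{1\{R=\mathbf 1\}}{\pi_\alpha(\mathbf 1\mid L)},\qquad \psi_{m,\alpha}=w_\alpha\sum_r\pi_\alpha(r\mid L)\,1\{(r,L_r)\in B_m\}-1\{O\in B_m\}.$$

Both are functions of $O$, and neither requires a model for $\nu$.

**Lemma 3** *Let $w_\alpha$ be dominated, and suppose that $\pi_\alpha(\cdot\mid L)=\pi_{\alpha_0}(\cdot\mid L)$ almost surely only for $\alpha=\alpha_0$. Then every minimizer of $D_n(\alpha)=\sum_{m\le n}2^{-m}|\mathbb P_n\psi_{m,\alpha}|$ is weakly consistent.*

*Proof:* Put $D(\alpha)=\sum_m2^{-m}|E\psi_{m,\alpha}|$. Every $|\psi_{m,\alpha}|$ is at most the integrable function $F=1+\sup_\alpha w_\alpha$. Thus the terms with $m>M$ contribute at most $2^{-M}\mathbb P_nF$ to $D_n$ and $2^{-M}EF$ to $D$. Applying (U) to the first $M$ terms and letting $M\to\infty$ shows that $D$ is continuous and that $D_n\to D$ uniformly in probability.

Let $h_\alpha$ be (4) with $\pi=\pi_{\alpha_0}$ and $\pi'=\pi_\alpha$. Then

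$$E\psi_{m,\alpha}=E\big[h_\alpha1\{O\in B_m\}\big]-P(O\in B_m).$$

Finite measures that agree on a generating algebra are equal, so $D(\alpha)=0$ if and only if $E[h_\alpha\mid O]=1$. By Lemma 1, this holds if and only if $h_\alpha=1$ almost surely. In that case the probability vectors $\pi_\alpha(\cdot\mid L)$ and $\pi_{\alpha_0}(\cdot\mid L)$ are proportional, hence equal. So $\alpha_0$ is the unique zero of $D$, and (M) applies to $-D_n$. □

**Corollary 1** *Let $\hat\alpha$ be a consistent estimator from Lemma 2 or Lemma 3. If $w_\alpha b(L)$ is dominated on a compact neighborhood of $\alpha_0$ in $\Theta$, then the IPW estimator $\mathbb P_n[w_{\hat\alpha}b(L)]$ converges in probability to $E[b(L)]$.*

*Proof:* By (U) and the consistency of $\hat\alpha$, the limit is $E[w_{\alpha_0}b(L)]$. This equals $E[b(L)]$ because $E[w_{\alpha_0}\mid L]=1$. □

## 6 Two Simple Examples

*The uniqueness condition in Lemma 2 cannot be dropped.* Take $k=2$, $\Theta=[-1,1]$, and

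$$\pi_\alpha(r\mid l)=\frac{\exp\{\alpha(1-r_1)(1-r_2)\}}{3+e^\alpha}.$$

This family has the log-linear form of [13], with constant terms $f_1=f_2=-\alpha$ and $f_{12}=\alpha$. It is smooth, its LCPL terms are bounded, and distinct parameters give distinct mechanisms. Yet $q_{1,\alpha}=q_{2,\alpha}=1/2$, so the LCPL is constant in $\alpha$.

If $\alpha_0=0$, then $\hat\alpha=1$ is an inconsistent maximizer, and its IPW estimator tends to $\frac{3+e}{4}E[b(L)]$. Freeing the three coefficients does not help, since the LCPL depends only on $f_1+f_{12}$ and $f_2+f_{12}$. Corollary 1 of [13] must therefore be read with a uniqueness condition. Lemma 3 does apply to this family: the moment for the event $R=(0,0)$ gives $e^\alpha=P(R=(0,0))/P(R=\mathbf 1)$.

*The conditional independences alone do not give identification.* Take $k=2$ with binary variables, and suppose that either $R_1=R_2$ or $L_1=L_2$ almost surely. Both statements $R_i\perp\!\!\!\perp L_i\mid R_{-i},L_{-i}$ then hold trivially. We may change the law of $L$ given $R=(0,0)$ within its support without affecting these statements or the law of $O$. This is why the conditional independence formulation in Section 4 assumes positive densities. When the mechanism is positive and satisfies (2) everywhere, as (1) does, Theorem 1 needs no condition on $\nu$.

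## 7 Just-Identification Without Parameter Counting

A parameter count in [13] indicates that, for discrete variables, the model does not restrict the observed law. Sadinle and Reiter [11] prove this by construction. Our induction gives another proof, and with it a recursion for computing the law identified in Theorem 1.

**Lemma 4** *Let $(X,L,R)$ have finite state spaces and a positive mass function. For every positive function $\rho(X,O)$ there is an NSC function $h$ with $E[h\mid X,O]=\rho$.*

*Proof:* For $k=0$, take $h=\rho$. For $k\ge1$, condition on $R_k=1$ and make $L_k$ part of $X$. Induction gives an NSC solution $h_1$ on that event.

Next condition on $R_k=0$, reweight in proportion to $h_1$, and discard $L_k$. Call the resulting law $Q$. Induction gives an NSC function $g(x,l_{-k},r_{-k})$ with $E_Q[g\mid X,O]=\rho/E[h_1\mid X,O]$ on $\{R_k=0\}$. On that event,

$$E[h_1g\mid X,O]=E[h_1\mid X,O]\,E_Q[g\mid X,O]=\rho.$$

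The function $h=h_1g^{1-r_k}$ is NSC and has the required conditional expectation. □

Given a positive observed law, let $P$ be the uniform law on $(L,R)$, and let $\rho$ be the ratio of the given law to the law of $O$ under $P$. Then $hP$ induces the given observed law. Its mechanism is $h(l,r)/\sum_sh(l,s)$, which is NSC.

## 8 Conclusions

Identification under no self-censoring follows from one fact: the likelihood ratio of two laws in the model that agree on complete cases is itself NSC. Such a ratio cannot average to 1 given the observed record unless it equals 1, because each variable in turn is either observed or cancels.

The same fact gives consistent IPW estimators, based on a model for the mechanism alone, for every identifiable family satisfying the compactness, continuity and dominance conditions above. The original pseudo-likelihood fit is consistent whenever its $k$ conditionals determine the parameter. We have not considered efficiency, which is studied in [6].
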